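# A Critical Contrast for Locating a Sharp Change Point of Non-integer Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Kim (2004) state that a sharp change point of order $\alpha$ in a regression function can be located at the rate $n^{-1/(1+2\alpha)}$. We determine how far this holds when $\alpha=N+\beta$, with $N$ an integer and $0<\beta<1$. Suppose that the $N$th derivative is $\beta$-Hölder, and call the ratio of the size of its cusp to its local Hölder constant the contrast. Under errors of finite variance, one estimator attains the rate for every function whose contrast exceeds $2^{\beta-1}$. If the value $2^{\beta-1}$ is allowed and the errors have densities, then no estimator has any rate of convergence, even with constants depending on the function. For Gaussian errors and a uniform class with contrast $(1+\eta)2^{\beta-1}$, where $\eta$ is small and $n\ge n_0(\eta)$, the minimax error has the exact order $\{\log\log(1/\eta)/(n\eta^{N+5/2})\}^{1/(1+2\alpha)}$. Without the Hölder condition, no estimator is consistent when $\alpha<1$.

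*Keywords:* Cusp; Lower bound; Minimax estimation; Phase transition; Rate of convergence; Sharp change point problem.

## 1. Introduction

Wavelet methods for locating a cusp are attractive because they need no formula for its shape. They rely on the idea that a function varies more rapidly across the cusp than anywhere else. A function can, however, imitate a cusp over a long range of scales at a point where it is differentiable. The question is how pronounced the true cusp must be to be told apart from such imitations.

Suppose that we observe

$$Y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$

where the errors are independent, have mean zero and variance $\sigma^2<\infty$, and have a law that does not depend on $g$. The function $g$ has a single sharp change point $\tau$ of order $\alpha$.

For a jump ($\alpha=0$), the optimal rate $1/n$ goes back to Korostelev (1987). Work on cusps includes Wang (1995) and Raimondo (1998), who use empirical wavelet coefficients, and Park and Kim (2004), who use boundary wavelets. The last two papers state the rate $n^{-1/(1+2\alpha)}$. Goldenshluger, Tsybakov and Zeevi (2006) point out that Raimondo's lower bound is incorrect and obtain faster rates for $\alpha>1/2$; see also Neumann (1997), Cheng and Raimondo (2008), and Goldenshluger et al. (2008). These faster rates concern a singularity of known shape plus a smoother remainder. The shape is also known in the parametric theory surveyed by Dachian et al. (2018). For non-integer $\alpha$, the class of Park and Kim prescribes neither the shape nor a smoother remainder.

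In this paper, we show that no rate can be attained on that class, and we find the exact contrast above which the stated rate is restored. We also find the order at which the minimax error diverges near this contrast. To our knowledge, neither the threshold nor the divergence has been described before.

Section 2 defines the contrast and gives the results for a fixed regression function. Section 3 gives the minimax results. Section 4 constructs the examples on which the lower bounds rest, and the theorems are proved in Section 5.

## 2. Sharp change point detection

### 2.1. The contrast of a sharp change point

Throughout, $\alpha=N+\beta$ with an integer $N\ge0$ and $0<\beta<1$. We write

$$f=g^{(N)},\qquad \Delta f(t,h)=f(t+h)-f(t-h),\qquad h_n=n^{-1/(1+2\alpha)}.$$

We consider two classes of functions on $[0,1]$. The first is that of Park and Kim (2004).

(a) $\mathcal G_\alpha$ consists of the functions $g$, $N$ times differentiable on $(0,1)$, such that

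 (i) $\liminf_{h\downarrow0}|\Delta f(\tau,h)|/h^\beta>0$ for a unique $\tau\in(0,1)$;

 (ii) $f$ is differentiable on $(0,1)$ except at $\tau$.

(b) $\mathcal H_\alpha$ consists of those $g\in\mathcal G_\alpha$ for which $f$ is $\beta$-Hölder.

The *contrast* of $g\in\mathcal H_\alpha$ is

$$\rho(g)=\liminf_{h\downarrow0}\frac{|\Delta f(\tau,h)|}{(2h)^\beta}\Big/\limsup_{x,y\to\tau,\ x\ne y}\frac{|f(x)-f(y)|}{|x-y|^\beta}\ \in(0,1].$$

It equals $1$ for $f(x)=\operatorname{sgn}(x-\tau)|x-\tau|^\beta$ and $2^{-\beta}$ for $f(x)=(x-\tau)_+^\beta$. The critical value will be

$$\rho_*=2^{\beta-1}.$$

It is convenient to normalize the Hölder seminorm by

$$H(r)=2(r/4)^\beta,\qquad [f]=\sup_{x\ne y}\frac{|f(x)-f(y)|}{H(|x-y|)}.$$

When $[f]=1$, the contrast $\rho_*$ corresponds to $\Delta f(\tau,h)=h^\beta$. Its role comes from the inequality

$$\Delta f(t,h)+\Delta f(t',h)=f(t'+h)-f(t-h)\le 2h^\beta\qquad\text{if } t'=t+2h,\ [f]\le1. \tag{2}$$

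Thus two points cannot both exceed the critical contrast at half their distance.

### 2.2. Estimation above the critical contrast

Suppose first that we know a closed interval $J$ and a number $0<\eta\le1$ such that $\tau$ lies in the middle third of $J$ and

$$[f]\le1\ \text{ on }J,\qquad \Delta f(\tau,h)\ge(1+\eta)h^\beta\quad(0<h\le|J|/4). \tag{3}$$

Let $K$ be an even $C^\infty$ probability density supported in $[-1,1]$, and let $\nabla$ denote the forward difference. Estimate $f$ by

$$\hat f_b(x)=\sum_{i=1}^{n-N}n^N(\nabla^NY)_i\int_{i/n}^{(i+1)/n}\frac1bK\Big(\frac{u-x}{b}\Big)\,du.$$

Let $\Gamma$ be the set of multiples of $\nu=\eta^{1/\beta}h_n$ in the middle third of $J$. For distinct $t,t'\in\Gamma$, say that $t'$ *beats* $t$ if

$$\Delta\hat f_b(t',h)\ge\Delta\hat f_b(t,h),\qquad\text{where } h=|t-t'|/2,\quad b=\sqrt\eta\,h/2.$$

Define

$$\hat\tau(J,\eta)=\arg\min_{t\in\Gamma}d(t),\qquad d(t)=\max\{|t-t'|:t'\in\Gamma\text{ beats }t\}, \tag{4}$$

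with $\max\emptyset=0$. This way of combining pairwise tests follows Birgé (2006).

When $J$, $\eta$ and the scale of $f$ are unknown, we use two steps. Enumerate all triples $(J_m,a_m,\eta_m)$ in which $J_m\subset(0,1)$ is a nondegenerate closed interval with rational endpoints, and $a_m\ne0$ and $\eta_m\in(0,1]$ are rational. Say that $m$ *fits a function $F$ with tolerance $e$* if, for some $t$ in the closed middle third of $J_m$,

$$|F(x)-F(y)|/|a_m|\le H(|x-y|)+e\qquad(x,y\in J_m),$$

$$\Delta F(t,h)/a_m\ge(1+\eta_m)h^\beta-e\qquad(0<h\le|J_m|/4).$$

In the first step, put $b_0=n^{-1/(3+2\alpha)}$ and let $\tilde f$ equal $\hat f_{b_0}(jb_0)$ on $[jb_0,(j+1)b_0)$. Let $\hat m$ be the least $m\le n$ that fits $\tilde f$ with tolerance $1/\log n$. In the second step, compute $\hat\tau=\hat\tau(J_{\hat m},\eta_{\hat m})$ from the data $Y_i/a_{\hat m}$. If a set to be searched is empty, put $\hat\tau=1/2$. This estimator requires only $\alpha$.

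**Theorem 1** *In model (1), for every $g\in\mathcal H_\alpha$ with $\rho(g)>\rho_*$,*

$$|\hat\tau-\tau|=O_p\big(n^{-1/(1+2\alpha)}\big).$$

### 2.3. Lower bounds

The strict inequality in Theorem 1 cannot be relaxed, whatever estimator is used and however slow a rate is requested.

**Theorem 2** *Suppose that the errors have densities. For every sequence of estimators $\hat\tau_n$ and every positive sequence $r_n\to0$, there is $g\in\mathcal H_\alpha$ with $\rho(g)\ge\rho_*$ such that*

$$\limsup_{n\to\infty}P_g(|\hat\tau_n-\tau|>r_n)=1.$$

*The function $g^{(N)}$ can be taken nondecreasing and infinitely differentiable except at $\tau$.*

Theorem 1, together with Theorem 2 applied to $\sqrt{r_n}$, gives the following dichotomy.

**Corollary 3** *Suppose that the errors have densities, and let $0<\rho\le1$. There exist estimators $\hat\tau_n$ and numbers $r_n\to0$ such that $|\hat\tau_n-\tau|=O_p(r_n)$ for every $g\in\mathcal H_\alpha$ with $\rho(g)\ge\rho$ if and only if $\rho>2^{\beta-1}$. In that case one can take $r_n=n^{-1/(1+2\alpha)}$.*

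Consistent estimation remains possible on all of $\mathcal H_\alpha$, as shown at the end of Section 5.1. Without the Hölder condition even this can fail.

**Theorem 4** *Let $0<\alpha<1$. Under any error law, including $\sigma=0$, no sequence of estimators converges to $\tau$ in probability for every $g\in\mathcal G_\alpha$.*

**Remark 1** Theorem 1 of Park and Kim (2004) asserts the rate $h_n$ for each $g\in\mathcal G_\alpha$. Its resolution levels involve an exponent $\alpha'$ that their definitions supply only for integer $\alpha$. By Theorem 2, no choice of levels, and no other estimator, makes the assertion true on the whole class for non-integer $\alpha$. Their results on function estimation use only $\alpha=0$ and are not addressed here.

**Remark 2** Arbitrarily slow convergence is familiar in other problems; see Devroye (1983). The diagonal argument for Theorem 2 is of that kind. What is specific here is the construction that allows it to be carried out at the exact boundary of Theorem 1.

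## 3. Minimax estimation

We now assume that the errors are $N(0,\sigma^2)$ with $\sigma>0$. Fix $L>0$. For $\rho>0$, let $\mathcal C(\rho)$ be the set of $g\in\mathcal G_\alpha$ such that $\tau\in[1/3,2/3]$ and

$$|f(x)-f(y)|\le L|x-y|^\beta\quad(0<x,y<1),\qquad \Delta f(\tau,h)\ge\rho L(2h)^\beta\quad(0<h\le1/4).$$

The minimax error is

$$R_n(\rho)=\inf\Big\{r:\ \text{some }\hat\tau_n\text{ satisfies }\sup_{g\in\mathcal C(\rho)}P_g(|\hat\tau_n-\tau|>r)\le\tfrac14\Big\}.$$

By rescaling the data, we may take $L=2^{1-2\beta}$. For $\rho=(1+\eta)\rho_*$, the conditions then become (3) with $J=[0,1]$.

When $\eta$ is small, we first discard implausible candidates. Put $\Lambda=\log(1/\eta)$ and

$$\delta=A\big(\eta^{-N-5/2}\log\Lambda\big)^{1/(1+2\alpha)}h_n,$$

where $A\ge1$ is a large constant. We apply (4) with $\Gamma$ replaced by

$$\hat\Gamma=\big\{t\in\Gamma:\ \Delta\hat f_{h_n}(t,h)\ge h^\beta-\Lambda h_n^\beta\ \text{ for all multiples $h$ of $\nu/2$ in }(0,\delta/\eta]\big\}. \tag{5}$$

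This estimator attains the upper bound in part (c) of the next theorem.

**Theorem 5** *Suppose that the errors are Gaussian.*

(a) *If $0<\rho\le\rho_*$, then $R_n(\rho)=1/6$ for every $n$. This is the error of the constant estimator $1/2$.*

(b) *For each fixed $\rho\in(\rho_*,1)$, $R_n(\rho)\asymp n^{-1/(1+2\alpha)}$ as $n\to\infty$.*

(c) *There are $c,C,\eta_0>0$, depending only on $\alpha$ and $L/\sigma$, such that for $0<\eta<\eta_0$ and $n\ge n_0(\eta)$,*

$$c\left(\frac{\log\log(1/\eta)}{n\,\eta^{N+5/2}}\right)^{\frac1{1+2\alpha}}\le R_n\big((1+\eta)\rho_*\big)\le C\left(\frac{\log\log(1/\eta)}{n\,\eta^{N+5/2}}\right)^{\frac1{1+2\alpha}}.$$

**Remark 3** The power of $\eta$ arises because two competing locations need differ only by a perturbation of $f$ of relative height $\eta$ and relative width $\sqrt\eta$. The iterated logarithm reflects the number of competitors. A function can have arbitrarily many cusps of critical contrast (Lemma 7), but no two gaps between consecutive cusps can have nearly the same length (Lemma 8). The number of effectively distinct competitors is therefore between two powers of $\log(1/\eta)$ in the worst case.

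## 4. Examples with many cusps

In this section functions are defined on $\mathbb R$. The condition $[f]\le1$ is preserved by maxima, minima, convex combinations and the rescaling $f\mapsto\ell^\beta f(\cdot/\ell)$. Put

$$\phi(x)=\tfrac12\operatorname{sgn}(x)|x|^\beta,\qquad V(x)=\phi(x)+\kappa x_+^\beta,\qquad \kappa=\tfrac12(3^{1-\beta}-1)>0.$$

Thus $V(x)=\frac32(x/3)^\beta$ for $x\ge0$. Jensen's inequality with two and with four terms, together with subadditivity of $x^\beta$, gives

$$[\phi]=\rho_*<1,\qquad [V]=1.$$

Also $\Delta V(0,h)=(1+\kappa)h^\beta$.

We shall need the following bound. For some $c>0$, all $t\in[2,3]$ and all $h\ge0$,

$$V(t+h)-\phi(t-h)-h^\beta\ge c(1+h^\beta)\min\{1,(h-t/2)^2\}. \tag{6}$$

For $h\le t$, the left side is $\frac12\{3((t+h)/3)^\beta-2h^\beta-(t-h)^\beta\}$, and (6) follows from the strong concavity of $x^\beta$ on $[0,3]$. For $h\ge t$, note that $V(t+h)-\phi(t-h)$ is concave in $t\in[0,h]$. Its values at the endpoints are $(1+\kappa)h^\beta$ and $(3/2)^{1-\beta}h^\beta$, so (6) holds again.

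The next lemma adds a cusp at $0$ while keeping those that a function $G$ has near $2$.

**Lemma 6** *There are $z\in(\rho_*,1)$, $c>0$ and $\zeta\in(0,1/4)$ with the following property. Suppose that $U\le V$, that $U=\phi$ on $(-\infty,0]$, that $|U-\phi|\le\zeta$ on $[0,3]$, and that*

$$|G(x)-z-V(x-2)|\le\zeta(1+|x|^\beta)\qquad(x\in\mathbb R).$$

*Then $F=\max\{U,\min(V,G)\}$ equals $V$ on $(-\infty,\zeta]$, equals $U$ on $[1-\zeta,1+\zeta]$, and equals $G$ on $[2-\zeta,2+\zeta]$. Moreover, for $2\le t\le2+\zeta$ and $h>0$,*

$$\Delta F(t,h)\ge\min\big\{\Delta G(t,h),\ V(t+h)-U(t-h),\ (1+c)h^\beta\big\}. \tag{7}$$

*Proof.* Let $G^0=z+V(\cdot-2)$. For $h\ge0$,

$$G^0(2+h)-\phi(2-h)-h^\beta=z+\kappa h^\beta-\{\phi(h)-\phi(h-2)\}.$$

The term in braces is at most $1$, and equals $\rho_*$ at $h=0$. We can therefore fix $z<1$ so close to $1$ that the right side is at least a positive multiple of $1+h^\beta$. Jensen's inequality at the points $1,1,h$ also gives

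$$V(2+h)-G^0(2-h)-h^\beta=\tfrac32\Big(\frac{2+h}3\Big)^\beta-\tfrac12h^\beta-z\ge1-z.$$

Replacing $(G^0,\phi,2)$ by $(G,U,t)$ changes either left side by at most $C\zeta^\beta(1+h^\beta)$. Hence, for small $\zeta$ and $c$,

$$G(t+h)-U(t-h)\ge(1+c)h^\beta\quad(h>0),$$

$$V(t+h)-G(t-h)\ge(1+c)h^\beta\quad(0<h\le t).$$

Now $F(t+h)\ge\min(V,G)(t+h)$ and $F(t-h)\le\max(U,G)(t-h)$, while $F(t-h)=U(t-h)$ if $h\ge t$. This proves (7). For small $\zeta$, the three identities follow from

$$G^0(0)>V(0),\qquad G^0(1)<\phi(1),\qquad \phi(2)<G^0(2)<V(2).\qquad\square$$

**Lemma 7** *There are $\lambda\in(0,1)$ and $R\ge3$ with the following property. For every $m\ge1$, there are a set $T_m\subset[0,3]$ of $m$ points at mutual distances at least $\lambda^m$, and a nondecreasing function $P_m$, such that*

(i) *$[P_m]\le1$, and $P_m=V$ outside $[0,R]$;*

(ii) *$\Delta P_m(t,h)\ge h^\beta$ for all $t\in T_m$ and $h>0$;*

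(iii) *$P_m=P_m(t)+V(\cdot-t)$ in a neighborhood of each $t\in T_m$.*

*Proof.* Choose $R\ge3$ such that $V(x)-V(x-2)\le z/2$ for $x\ge R$. Then choose $\lambda$ with $3\lambda<\zeta$ and $\lambda^\beta V(R)\le\min(\zeta,z/2)$. Start from $P_1=V$ and $T_1=\{0\}$, and put

$$G=z+\lambda^\beta P_m\Big(\frac{\cdot-2}\lambda\Big),\qquad P_{m+1}=\max\{\phi,\min(V,G)\},\qquad T_{m+1}=\{0\}\cup(2+\lambda T_m).$$

Monotonicity and (i) give $\|P_m-V\|_\infty\le V(R)$. Hence Lemma 6 applies with $U=\phi$, and $G\ge V$ on $[R,\infty)$. This proves (i) and (iii) for $P_{m+1}$. Property (ii) holds at $0$ because $P_{m+1}\ge\phi$, with equality on $(-\infty,0]$. At the other points it follows from (6), (7) and the induction hypothesis. $\square$

To obtain members of $\mathcal G_\alpha$, we must remove every cusp but one. Given a continuous $f$, a point $t$, and a $C^\infty$ probability density $k$ supported in $(1-\omega,1)$, define

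$$S_{t,\omega}f(x)=f(t)+\int s^{-\beta}\{f(t+s(x-t))-f(t)\}\,k(s)\,ds. \tag{8}$$

A change of variables shows that this function is $C^\infty$ except at $t$. The operation preserves monotonicity, the bound $[f]\le1$, the local form (iii) at $t$, and any inequality $\Delta f(t,h)\ge ah^\beta$ valid for $0<h\le h_0$. As $\omega\to0$, $S_{t,\omega}f\to f$ locally uniformly. Its derivatives converge locally uniformly on any open set that avoids $t$ and on which $f$ is smooth. The same statements hold for functions on $[0,1]$.

## 5. Proofs

The letters $c$ and $C$ stand for positive constants whose values may change between occurrences. They do not depend on $n$, $\eta$ or the number of cusps.

### 5.1. Proof of Theorem 1

*The second step.* Assume (3), and write

$$f_b(x)=\int K(u)f(x+bu)\,du,\qquad s(b)=(nb^{2N+1})^{-1/2}.$$

For large $n$, all windows used below lie in a fixed compact subset of the interior of $J$ and have $b\ge1/n$. We have $n^N\nabla^Ng(x_i)=f(x_i)+O(n^{-\beta})$. Summation by parts shows that $\hat f_b(x)$ gives weights $O(n^{-1}b^{-N-1})$ to $O(nb)$ observations. Therefore

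$$|E\hat f_b(x)-f_b(x)|\le Cn^{-\beta},\qquad \operatorname{sd}\hat f_b(x)\le Cs(b). \tag{9}$$

The same argument, applied to the difference of two kernels, gives

$$\operatorname{sd}\{\hat f_b(x)-\hat f_{b'}(x')\}\le C\,\frac{|x-x'|+|b-b'|}{b}\,s(b)\qquad(b/2\le b'\le2b). \tag{10}$$

Let $t^*$ be a point of $\Gamma$ nearest to $\tau$. For $t\in\Gamma\setminus\{t^*\}$ put $h=|t-t^*|/2$, $b=\sqrt\eta\,h/2$ and

$$W(t)=\Delta\hat f_b(t^*,h)-\Delta\hat f_b(t,h).$$

Then $t$ beats $t^*$ exactly when $W(t)\le0$. Note that $h+b\le|J|/4$. Since $K$ is even and $(1+v)^\beta\ge1+\beta v-v^2$ for $|v|\le1/2$,

$$\Delta f_b(\tau,h)=\int K(u)\,\Delta f(\tau,h+bu)\,du\ge(1+\eta)(1-\eta/4)h^\beta\ge(1+\eta/2)h^\beta.$$

Moving from $\tau$ to $t^*$ costs at most $C\nu^\beta=C\eta h_n^\beta$. Inequality (2) holds for $f_b$ as well. Hence, for large $n$ and $h\ge Ch_n$,

$$EW(t)\ge2\Delta f_b(t^*,h)-2h^\beta-Cn^{-\beta}\ge\tfrac12\eta h^\beta.$$

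Combining this with (9), we obtain

$$\operatorname{sd}W(t)\le Cs(b),\qquad \frac{EW(t)}{s(b)}\ge c\Big\{\eta^{N+5/2}\Big(\frac{|t-t^*|}{h_n}\Big)^{1+2\alpha}\Big\}^{1/2}. \tag{11}$$

Of any two distinct candidates, at least one beats the other. The minimality in (4) therefore gives

$$|\hat\tau(J,\eta)-t^*|\le d(t^*). \tag{12}$$

Chebyshev's inequality and (11), summed over the grid, show that for large $x$

$$P(d(t^*)>xh_n)\le C_\eta\,x^{-2\alpha}, \tag{13}$$

where $C_\eta$ may depend on $\eta$. Thus $|\hat\tau(J,\eta)-\tau|=O_p(h_n)$, uniformly under (3).

*The first step.* We select from a countable union of closed hypotheses, an idea used in testing by Dembo and Peres (1994). Let $g\in\mathcal H_\alpha$. By (9) and Chebyshev's inequality, on each compact subset of $(0,1)$ we have $\sup|\tilde f-f|=O(b_0^\beta)$ outside an event of probability $O(n^{-1}b_0^{-2-2\alpha})=o(1)$. In particular, this supremum is $o_p(1/\log n)$.

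By continuity, $\Delta f(\tau,h)$ has constant sign for small $h$. If $\rho(g)>\rho_*$, some index therefore fits $f$ with tolerance zero. Let $m_0$ be the least one. The corresponding point $t$ must be $\tau$, since $f$ is differentiable elsewhere. Hence $f/a_{m_0}$ satisfies (3) with $J_{m_0}$ and $\eta_{m_0}$.

Each $m<m_0$ fails to fit $f$ for some positive tolerance. Otherwise, a limit of the corresponding points $t$ would give a fit with tolerance zero. It follows that $P(\hat m=m_0)\to1$, and (12) and (13) complete the proof. $\square$

A similar selection gives a consistent estimator on all of $\mathcal H_\alpha$. Take the least $m$ for which some $t\in[2/m,1-2/m]$ satisfies $|\Delta\tilde f(t,h)|\ge h^\beta/m-1/\log n$ for all $h\le1/m$, and report such a $t$. With probability tending to one, $m$ is the least index for which $f$ satisfies this condition with tolerance zero. Only $t=\tau$ can do so, and compactness gives consistency.

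### 5.2. Proof of Theorem 2

We identify $f$ with the regression function obtained by integrating it $N$ times from $0$. For fixed $n$, the law of the data is continuous in total variation with respect to $\|f\|_\infty$, because the errors have densities.

We construct nondecreasing functions $f_k$ on $[0,1]$, points $\tau_k$ and numbers $\delta_k\downarrow0$. Each $f_k$ will satisfy $[f_k]\le1$, be $C^\infty$ except at $\tau_k$, and equal $f_k(\tau_k)+V(\cdot-\tau_k)$ on $I_k=[\tau_k-2\delta_k,\tau_k+2\delta_k]$. Start with $f_1=V(\cdot-1/2)$, $\tau_1=1/2$ and $\delta_1=1/8$.

*Stage $k$.* For $0<\ell\le\delta_k/(2R)$, put

$$f_k^*=f_k+\ell^\beta(P_k-V)\big((\cdot-\tau_k)/\ell\big).$$

On $I_k$ this is a rescaled copy of $P_k$, up to an additive constant. It is nondecreasing on $[0,1]$ and differs from $f_k$ only on $[\tau_k,\tau_k+R\ell]$.

We claim that $[f_k^*]\le1$ for small $\ell$. For $y\ne\tau_k$ we have the strict inequality $|f_k(y)-f_k(\tau_k)|<H(|y-\tau_k|)$. Indeed, $f_k$ has infinite one-sided derivatives at $\tau_k$, so equality would give a violation of $[f_k]\le1$ on moving $\tau_k$ slightly away from $y$. By compactness, the inequality has a uniform margin for $|y-\tau_k|\ge2\delta_k$. This handles pairs with one point in the modified interval and the other outside $I_k$. All other pairs lie in $I_k$ or are unchanged, so the claim follows.

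Choose $n_k>n_{k-1}$ so large that the $k$ points of $\tau_k+\ell T_k$ are more than $4r_{n_k}$ apart. One of them, which we call $\tau_{k+1}$, satisfies

$$P_{f_k^*}\big(|\hat\tau_{n_k}-\tau_{k+1}|\le2r_{n_k}\big)\le1/k. \tag{14}$$

Put $f_{k+1}=S_{\tau_{k+1},\omega}f_k^*$. Take $\omega$ so small that this changes the law of $n_k$ observations by at most $1/k$ in total variation. By Lemma 7, $f_{k+1}$ has the required properties for some $\delta_{k+1}\le\delta_k/2$, and

$$\Delta f_{k+1}(\tau_{k+1},h)\ge h^\beta\qquad(0<h\le\delta_k). \tag{15}$$

*The limit.* Let $\gamma_k$ be the sum of $|\tau_{k+1}-\tau_k|$, $\|f_{k+1}-f_k\|_\infty$, and the $C^k$ norm of $f_{k+1}-f_k$ on $\{|x-\tau_k|\ge\delta_k\}$. By taking $\ell$ and then $\omega$ small, we can make $\gamma_k$ smaller than any positive number fixed before stage $k$. We can therefore arrange that $\sum_k\gamma_k<1/8$ and

$$\sum_{j>k}\gamma_j\le\min\{r_{n_k},\ \delta_{k+1}/k,\ e_k\}\qquad(k\ge1).$$

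Here $e_k>0$ is so small that a perturbation of $f_{k+1}$ of supremum norm at most $e_k$ changes the law of $n_k$ observations by at most $1/k$.

Then $(f_k,\tau_k)$ converges to a pair $(f,\tau)$, where $f$ is nondecreasing, $[f]\le1$, and $f$ is $C^\infty$ except at $\tau$. For $\delta_{k+1}\le h\le\delta_k$, (15) gives

$$\Delta f(\tau,h)\ge h^\beta-C(\delta_{k+1}/k)^\beta\ge(1-Ck^{-\beta})h^\beta.$$

Thus $g\in\mathcal H_\alpha$ and $\rho(g)\ge\rho_*$. Finally, (14) gives $P_g(|\hat\tau_{n_k}-\tau|\le r_{n_k})\le3/k$. $\square$

### 5.3. Proof of Theorem 4

Suppose that $\hat\tau_n$ is consistent on $\mathcal G_\alpha$. Fix an irrational $\tau\in(0,1/2)$ and distinct irrationals $s_k\downarrow3/4$ in $(3/4,1)$. Put $g_1=\phi(\cdot-\tau)$.

Suppose that $g_k$ is differentiable except at $\tau$, that it equals $g_1$ near $\tau$, and that $n_1,\dots,n_{k-1}$ have been chosen. Take open intervals $I_k\subset(0,1/2)$ centered at $\tau$ and $I_k'\subset(3/4,1)$ centered at $s_k$. They are to have length at most $1/k$ and contain no design point for these sample sizes. We also require that $g_k=g_1$ on $I_k$ and that the $I_k'$ be pairwise disjoint.

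Modify $g_k$ inside these intervals, smoothing the cusp at $\tau$ and adding a small cusp at $s_k$. This gives $g_k^*\in\mathcal G_\alpha$ with change point $s_k$ and with $|g_k^*-g_k|\le(x-3/4)^2$ on $I_k'$. By consistency, there is $n_k>n_{k-1}$ such that

$$P_{g_k^*}(\hat\tau_{n_k}>2/3)\ge1-1/k.$$

Since $2\tau$ is irrational, the points $i/n_k$ have distinct positive distances from $\tau$. We can therefore find smooth $p_k,q_k$ such that $g_{k+1}=g_k+p_k+q_k$ agrees with $g_k^*$ at all these points, with the following properties. The function $p_k$ is even about $\tau$ and compactly supported in $I_k\setminus\{\tau\}$. The function $q_k$ is compactly supported in $I_k'$ and satisfies $|q_k(x)|\le2(x-3/4)^2$.

The sum $g=g_1+\sum_k(p_k+q_k)$ is locally finite away from $\tau$ and $3/4$. It is differentiable at $3/4$ by the quadratic bound, and $\Delta g(\tau,h)=h^\alpha$ for small $h$. Hence $g\in\mathcal G_\alpha$, with change point $\tau<1/2$. But $g=g_k^*$ on the design of size $n_k$ for every $k$, which contradicts consistency at $g$. $\square$

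### 5.4. Proof of Theorem 5

**Part (a).** Rescale $P_2$ so that its two cusps are at $1/3$ and $2/3$. Applying (8) at each of these points gives two members of $\mathcal C(\rho_*)$. Their laws are arbitrarily close in total variation when $\omega$ is small. Hence $R_n(\rho)\ge1/6$, and the constant estimator gives equality.

**Part (b).** The upper bound follows from (12) and (13). For the lower bound, let $\Phi$ be the $N$-fold integral of $\phi$ from $0$. Take a smooth $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For large $M$, put

$$\Phi_1(x)=\Phi(x)+\chi(x/M)\{\Phi(x-1)-\Phi(x)\}.$$

Then $\Phi_1^{(N)}=\phi(\cdot-1)+e$, where $e$ is smooth, $\|e\|_\infty\le CM^{\beta-1}$ and $\|e'\|_\infty\le CM^{\beta-2}$. Hence $[e]\le C/M$.

Put $a=2^\beta L\sqrt\rho$. For a sufficiently large fixed $M$ and all small $u$, both $au^\alpha\Phi((x-1/2)/u)$ and $au^\alpha\Phi_1((x-1/2)/u)$ belong to $\mathcal C(\rho)$. Their change points differ by $u$. Their Kullback–Leibler divergence is $O(nu^{1+2\alpha})$ when $nu\ge1$. Taking $u$ to be a small multiple of $h_n$ makes the total variation distance less than $1/2$, so $R_n(\rho)\ge u/2$.

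**Part (c), upper bound.** We first count the points of nearly critical contrast. The exchange of endpoints in the next proof is the non-crossing argument from optimal transport with concave cost; see McCann (1999).

**Lemma 8** *There is $C_0$, depending only on $\beta$, with the following property. Let $[f]\le1$, $e\ge0$ and $0<\theta<1$. Let $S$ be a subset of an interval of length $D$ such that $\Delta f(t,h)\ge h^\beta-e$ whenever $t,t'\in S$ and $h=|t-t'|/2$. If $\theta^2D^\beta>C_0e$, then $S$ can be covered by at most $2+\log_2(1/\theta)$ intervals of length $2\theta D$.*

*Proof.* To $t<t'$ in $S$ attach the interval $[x,y]=[(3t-t')/2,(3t'-t)/2]$. The identity in (2) gives

$$f(y)-f(x)\ge H(y-x)-2e.$$

Take $t_1<t_2\le t_3<t_4$ in $S$, and suppose that $p=t_2-t_1$ and $q=t_4-t_3$ satisfy $1/2\le p/q\le2$. Let $[x,y]$ and $[x',y']$ be attached to $(t_1,t_3)$ and $(t_2,t_4)$. Then

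$$a=x'-x=\tfrac12(3p-q)\ge\tfrac12p,\qquad a'=y'-y=\tfrac12(3q-p)\ge\tfrac12q.$$

Also $r=y-x'>0$ and $r+a+a'\le2D$. Pairing the four endpoints in the other way gives

$$H(r+a)+H(r+a')-4e\le\{f(y')-f(x)\}+\{f(y)-f(x')\}\le H(r+a+a')+H(r).$$

Consequently,

$$4e\ge\int_0^a\!\!\int_0^{a'}|H''(r+u+v)|\,dv\,du\ge c\,pq\,D^{\beta-2}.$$

For a suitable $C_0$, this is impossible when $p,q\ge\theta D$.

Now take a maximal $\theta D$-separated subset of $S$. Its consecutive gaps lie in $[\theta D,D]$, and no two of them are within a factor $2$ of each other. It therefore has at most $2+\log_2(1/\theta)$ points. Intervals centered at these points give the covering. $\square$

Below, "with high probability" means with probability tending to one as $\eta\to0$, uniformly over the class and over $n\ge n_0(\eta)$. For fixed $A$ and small $\eta$, we have $\delta/(\eta\nu)\le\eta^{-C}$ with $C$ independent of $A$. We keep the notation $t^*$ and $W(t)$ of Section 5.1.

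*Distant candidates.* By (11) and the Gaussian tail bound,

$$\sum_{t\in\Gamma:\ |t-t^*|>\delta/\eta}P(W(t)\le0)\le\sum_{t\in\Gamma:\ |t-t^*|>\delta/\eta}e^{-c|t-t^*|/\delta}\le C(\delta/\nu)e^{-c/\eta}.$$

Thus, with high probability, none of these candidates beats $t^*$.

*Screening.* There are at most $\eta^{-C}$ multiples of $\nu/2$ within $2\delta/\eta$ of $t^*$. Since $s(h_n)=h_n^\beta$, (9) shows that, with high probability, $|\hat f_{h_n}-f|\le\Lambda h_n^\beta/4$ at all of them. On this event $t^*\in\hat\Gamma$, and every point of $\hat\Gamma$ within $\delta/\eta$ of $t^*$ belongs to the nonrandom set

$$S=\big\{t\in\Gamma:\ |t-t^*|\le\delta/\eta,\ \ \Delta f(t,h)\ge h^\beta-2\Lambda h_n^\beta\ \text{ for all $h$ in (5)}\big\}.$$

Put

$$\gamma=\frac{2-\beta}{2(1+2\alpha)},\qquad \mu=\eta^{-\gamma}h_n,\qquad \theta=\eta^{\gamma\beta/3}.$$

For small $\eta$, Lemma 8 applies with $e=2\Lambda h_n^\beta$ to the part of $S$ in any interval of length $D\ge\mu$. Starting from $D=2\delta/\eta$, a bounded number of repetitions reduces the length to at most $\mu$. Hence $S$ is covered by at most $\Lambda^C$ intervals of length $\mu$.

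*The remaining candidates.* Let $S'=\{t\in S:|t-t^*|\ge\delta\}$. Choose one point of $S'$ in each covering interval that meets it. With high probability,

$$|W(t)-EW(t)|\le C\sqrt{\log\Lambda}\;s(b) \tag{16}$$

at all these representatives.

The definition of $\gamma$ gives $\sqrt\eta\,\delta\ge\eta^{-2\gamma}h_n$, so $\mu/b\le4\eta^\gamma$ for $t\in S'$. By (10), the difference between $W(t)$ and its value at the representative has standard deviation at most $C\eta^\gamma s(b)$. Since $|S'|\le\eta^{-C}$, with high probability all these centered differences are at most $C\eta^\gamma\sqrt\Lambda\,s(b)$. Thus (16) holds throughout $S'$, with $C$ independent of $A$.

On the other hand, (11) gives $EW(t)\ge cA^{\alpha+1/2}\sqrt{\log\Lambda}\,s(b)$ on $S'$. For large $A$, no point of $S'$ beats $t^*$. Inequality (12), applied to $\hat\Gamma$, now bounds the error by $\delta+\nu\le2\delta$ with high probability.

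**Part (c), lower bound.** We construct one function with a cusp at $0$ and about $\log(1/\eta)$ functions with a cusp near $2$. Their differences from the first function will be small and almost orthogonal. Throughout, $\eta$ is sufficiently small.

*Step 1. Strengthening one cusp of $P_m$.* Put $A_*=P_m$ and, for $t\in T_m$,

$$A_t=(1-\eta/\kappa)P_m+(\eta/\kappa)V(\cdot-t).$$

All these functions have seminorm at most $1$ and lie within a constant $C_1$ of $V$ in supremum norm. Moreover,

$$\|A_t-A_*\|_\infty\le C\eta,\qquad \Delta A_t(t,h)\ge(1+\eta)h^\beta\quad(h>0).$$

We next give their differences compact support and vanishing moments. Fix $\vartheta<1$ so close to $1$ that $\vartheta(1+\kappa)>1$ and $(1-\vartheta)|V(x-2)|\le\frac12\zeta(1+|x|^\beta)$ for all $x$. For $j\in T_m\cup\{*\}$ and $B\ge C_1$, put

$$\bar A_j=\max\{\vartheta V-B,\ \min(\vartheta V+B,\ A_j)\}.$$

Then $\bar A_j\ge\vartheta V-C_1$ on $[0,\infty)$ and $\bar A_j\le\vartheta V+C_1$ on $(-\infty,0]$. Hence there is $h'\ge3$, independent of $B$, such that

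$$\Delta\bar A_j(t,h)\ge(1+c)h^\beta\qquad(0\le t\le3,\ h\ge h').$$

Fix $B$ so large that $\bar A_j=A_j$ on $[-h'-3,h'+3]$. Then fix $M>h'+3$ so large that $\bar A_j=\vartheta V\pm B$ for $\pm x\ge M/2$ and that $2B\le\frac12(1-\vartheta)H(M/2)$. Treating $|x-y|\le M/2$ and $|x-y|>M/2$ separately, we find

$$|\bar A_j(x)-\bar A_j(y)|\le\tfrac12(1+\vartheta)H(|x-y|)\qquad(x\in[M,2M],\ y\in\mathbb R).$$

The difference $\bar A_t-\bar A_*$ is supported in $[-M,M]$ and bounded by $C\eta$. Its moments of order less than $N$ can therefore be cancelled by a smooth $\chi_t$ supported in $[M,2M]$, with $C^1$ norm at most $C\eta$. Put $Q_t=\bar A_t+\chi_t$ and $Q_*=\bar A_*$. The margins in the last two displays absorb $\chi_t$, so

$$[Q_j]\le1,\qquad \|Q_j-\vartheta V\|_\infty\le C,\qquad \Delta Q_t(t,h)\ge(1+\eta)h^\beta\quad(h>0). \tag{17}$$

Also $Q_t-Q_*=q_t^{(N)}$, where $q_t$ is continuous, supported in $[-2M,2M]$ and bounded by $C\eta$.

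*Step 2. Adding a distant cusp.* Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi^{(N)}=1$ on $[-1/2,1/2]$. Put

$$v=C_2\sqrt\eta,\qquad \ell=v^a,\qquad\text{where }\ \frac{2N+1}{2\alpha+1}<a<1$$

and $C_2$ is a large constant. Let $m$ be the largest integer with $\ell\lambda^m\ge4v$. Then $m\asymp\log(1/\eta)$. For $t\in T_m$ put $s_t=2+\ell t$, and define

$$U_*(x)=\phi(x)+\eta x_+^\beta,\qquad U_t(x)=U_*(x)-9\eta\,\psi^{(N)}\Big(\frac{x-s_t/2}{v}\Big),$$

$$G_j(x)=z+\ell^\beta Q_j\Big(\frac{x-2}{\ell}\Big),\qquad F_j=\max\{U_j,\min(V,G_j)\}.$$

Lemma 6 applies to every pair $(U_j,G_j)$. Since $[U_j]\le\rho_*+C\eta v^{-\beta}<1$, we have $[F_j]\le1$. Clearly

$$\Delta F_*(0,h)\ge U_*(h)-\phi(-h)=(1+\eta)h^\beta.$$

By (6), the quantity $V(s_t+h)-U_t(s_t-h)-(1+\eta)h^\beta$ is at least

$$(1+h^\beta)\big[c\min\{1,(h-s_t/2)^2\}-3\eta\big]+9\eta\,\psi^{(N)}\Big(\frac{s_t/2-h}{v}\Big).$$

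If $|h-s_t/2|\le v/2$, this is nonnegative because the last term equals $9\eta$ and $1+h^\beta\le3$. For other $h$, it is nonnegative provided $cC_2^2/4\ge3+9\|\psi^{(N)}\|_\infty$. Hence (7) and (17) give

$$\Delta F_t(s_t,h)\ge(1+\eta)h^\beta\qquad(h>0).$$

The identities in Lemma 6 show that $F_t-F_*=(U_t-U_*)+(G_t-G_*)=p_t^{(N)}$, where

$$p_t(x)=-9\eta v^N\psi\Big(\frac{x-s_t/2}{v}\Big)+\ell^\alpha q_t\Big(\frac{x-2}{\ell}\Big).$$

By the choice of $m$, the first terms do not overlap for different $t$. They are supported near $1$, and the second terms near $2$. Therefore, in $L^2(\mathbb R)$,

$$\|p_t\|^2\le C\eta^{N+5/2},\qquad |\langle p_t,p_{t'}\rangle|\le C\eta^2\ell^{1+2\alpha}\le C\eta^{N+5/2+c}\quad(t\ne t'). \tag{18}$$

*Step 3. Testing.* Let $u=Dh_n$, where $D^{1+2\alpha}=c_1\eta^{-N-5/2}\log m$ and $c_1$ is a small constant. Choose $g_*$ with $g_*^{(N)}(x)=u^\beta F_*((x-1/2)/u)$, and put

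$$g_t(x)=g_*(x)+u^\alpha p_t\big((x-1/2)/u\big).$$

For large $n$, these functions satisfy the inequalities defining $\mathcal C((1+\eta)\rho_*)$, at the points $1/2$ and $1/2+us_t$ respectively. For fixed $\eta$, convergence of Riemann sums gives

$$I_{tt'}=\sigma^{-2}\sum_i(g_t-g_*)(x_i)\,(g_{t'}-g_*)(x_i)\ \longrightarrow\ \sigma^{-2}D^{1+2\alpha}\langle p_t,p_{t'}\rangle.$$

Let $\bar P=m^{-1}\sum_tP_{g_t}$. By (18), for small $c_1$ and $n\ge n_0(\eta)$,

$$\chi^2(\bar P,P_{g_*})=m^{-2}\sum_{t,t'}e^{I_{tt'}}-1\le m^{-1/2}+\exp(C\eta^c\log m)-1.$$

The right side tends to zero with $\eta$, so the total variation distance is at most $1/4$.

Finally, apply (8) to the $N$th derivative of each function at its designated point, keeping the constants of integration. With $n$ fixed and $\omega$ small, this gives members of $\mathcal C((1+\eta)\rho_*)$ for which the distance is still less than $1/2$.

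The change point of $g_*$ is at distance at least $2u$ from all the others. An estimator with error less than $u$ with probability at least $3/4$ under each function would give a test of $P_{g_*}$ against $\bar P$ whose error probabilities sum to at most $1/2$. This is impossible. Hence $R_n((1+\eta)\rho_*)\ge u$, which is the stated bound because $\log m\asymp\log\log(1/\eta)$. $\square$
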